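# Nearest Neighbor Kernel Estimators on Flat and Fractal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distributions on which the fixed-$k$ nearest neighbor estimator of Rényi and Hellinger kernels works. Let the first sample come from a nonatomic distribution on $\mathbb R^D$, and let the estimator use any dimension parameter $d>0$. For proportional sample sizes, it is consistent after clipping if and only if $d$ is an integer and the distribution looks like a $d$-dimensional plane near most points. The unclipped estimator also requires this flatness. The proof yields a distribution-free test of flatness.

The Kullback–Leibler and Jensen–Shannon divergences behave differently. Fixed-$k$ estimators of them are consistent for positive continuous densities on separated, nonlattice self-similar fractals. On these fractals, with unrestricted ambient dimension, we compute the smallest worst-case asymptotic error of any estimator that averages a scale-invariant, log-Lipschitz function of the first $k$ neighbor distances. For the Hellinger affinity it is positive for every $k$.

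## 1. Introduction

An image is often stored as a set of local feature vectors, viewed as a sample from a distribution. Póczos, Xiong, Sutherland and Schneider [18] classified such sets with kernels built from Rényi and Hellinger divergences. They estimated the divergences from $k$-nearest neighbor ($k$-NN) distances with $k$ fixed, so no consistent density estimate was needed.

Their theory still assumes that densities exist. Feature vectors may instead concentrate on thin sets with structure at many scales. The divergences remain well defined on such sets, and the estimator seems to need only one change: replacing the ambient dimension by the intrinsic one, possibly a fraction.

In this paper we show that this change is not enough, and find what is required.

- **Consistency is flatness.** For nonatomic distributions and proportional sample sizes, the clipped estimator is consistent exactly when the distribution is asymptotically flat. Getting the right answer on two samples from the *same* distribution, at a single Rényi order, already forces flatness and an integer dimension (Theorem 1).
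- **Flatness can be tested.** One average of neighbor distance ratios certifies approximate flatness at the sampling scale, uniformly over nonatomic distributions on $\mathbb R^D$ (Theorem 3).
- **Some divergences survive on fractals.** These include the Kullback–Leibler (KL) and Jensen–Shannon divergences, for likelihood ratios bounded above and below. We prove consistency on a class of self-similar pairs, and consistency after averaging over sample sizes on a much larger class (Theorem 4).
- **The list of survivors is complete** among scale-invariant, log-Lipschitz rules that must work in every ambient dimension. It excludes the Hellinger affinity and all Rényi orders other than $0$ and $1$ (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary material.

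## 2. Related Work

Póczos and Schneider [17] introduced the Rényi estimator, and Wang et al. [25] studied the KL estimator. Later work gave rates [21], weaker conditions for consistency [4], efficient weighted versions [3], and fixed-$k$ estimators of many other functionals [20]. These results assume Lebesgue densities. Penrose and Yukich [16] developed the limit theory of neighbor statistics for densities on smooth manifolds. We give a geometric condition that is necessary as well as sufficient.

Noshad et al. [15] estimate divergences from the labels of neighbors in the pooled sample, letting $k$ grow. We study what is possible with fixed $k$.

Cutler and Dawson [5] analyzed neighbor distances for a family of fractal distributions, and Facco et al. [7] estimate dimension from ratios of such distances. These are one-sample problems. Two devices in our proof of Theorem 4 come from fractal geometry: renewal equations, as in Lalley [11], and logarithmic averaging, as in Bedford and Fisher [2].

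Marstrand [12] proved that if $P(\mathcal B(x,r))/r^d$ has a positive finite limit almost everywhere, then $d$ is an integer. Preiss [19] proved that $P$ is then rectifiable, and obtained flat tangents under weaker almost-everywhere hypotheses. Tolsa [24] proved a multiscale version for Ahlfors regular measures. A consistent estimator supplies information only in probability, and a single sample size supplies it only near one scale. Proposition 9 obtains flatness from this information. It combines the moment expansion of [10, 19] and one theorem of Preiss with a recurrence argument. The idea behind that argument, that the view from a typical point recurs at other points, is familiar from [1, 14].

Fefferman et al. [8] test whether data lie near a manifold of bounded volume and reach. Our test concerns a different, local property and fits no manifold.

## 3. Formal Problem Setting

Let $P,Q$ be Borel probability measures on $\mathbb R^D$. **Throughout, $P$ has no atoms.** Let $g$ be the density, with respect to $P$, of the absolutely continuous part of $Q$, and put
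$$A_\beta=\int g^\beta\,dP .$$
The Hellinger affinity is $A_{1/2}$. The Rényi divergence of order $1-\beta>0$ is $-\beta^{-1}\log A_\beta$.

We observe independent i.i.d. samples $X_{1:n}$ from $P$ and $Y_{1:m}$ from $Q$. Write $\rho_k(i)$ for the Euclidean distance from $X_i$ to its $k$th nearest neighbor among the other $X$'s, and $\nu_k(i)$ for the corresponding distance to the $Y$'s. Fix a real $d>0$ and $0<|\beta|<k$. The estimator of [18] is
$$\widehat A=\frac Bn\sum_{i=1}^n R_i^\beta,\qquad R_i=\frac{(n-1)\rho_k^d(i)}{m\,\nu_k^d(i)},\qquad B=\frac{\Gamma(k)^2}{\Gamma(k+\beta)\Gamma(k-\beta)}. \tag{1}$$
It is called $\widehat D_{-\beta,\beta}$ there, with $d=D$. The clipped version $\widehat A^M$ replaces $R_i^\beta$ by $\min(R_i^\beta,M)$.

Sample sizes are *proportional* if $n,m\to\infty$ and $m/n$ converges in $(0,\infty)$. The estimator is *consistent after clipping* if, along every proportional sequence, each $\widehat A^M$ converges in probability to a constant, and these constants tend to $A_\beta$ as $M\to\infty$.

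### 3.1. Flat Distributions

Balls $\mathcal B(x,r)$ are closed. For $x\in\operatorname{supp}P$ and $0<u<1$, define
$$r_x(u)=\min\{r:P(\mathcal B(x,r))\ge u\},\qquad P_{x,u}(E)=u^{-1}P\big(x+r_x(u)E\big).$$
Thus $P_{x,1/n}$ is the magnified view of $P$ at the scale of the neighbors of $x$.

Let $\mathcal F_d$ consist of the Lebesgue measures on $d$-dimensional linear subspaces, normalized to give the unit ball mass one. It is empty unless $d\in\{1,\dots,D\}$. Fix a metric for vague convergence of Radon measures, with distance $\infty$ to the empty set. We call $P$ **$d$-flat** if
$$\operatorname{dist}(P_{x,u},\mathcal F_d)\to0\quad\text{in $P$-probability as }u\to0 .$$

### 3.2. Fractal Distributions

A *self-similar* probability measure satisfies $\mu=\sum_{l=1}^K w_l\,\mu\circ S_l^{-1}$. Here $K\ge2$, the $w_l$ are positive and sum to one, and $S_l$ is a similarity of ratio $\lambda_l\in(0,1)$. The measure is *separated* if the sets $S_l(\operatorname{supp}\mu)$ are disjoint. It is *nonlattice* if the numbers $\log w_l$ lie in no discrete subgroup of $\mathbb R$. In the separated case its dimension is
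$$d=\frac{\sum_l w_l\log w_l}{\sum_l w_l\log\lambda_l}.$$
We call $(P,Q)$ a **self-similar pair of dimension $d$** if both have positive continuous densities with respect to one separated, nonlattice self-similar measure of dimension $d$.

We also use the condition that, for some $C,\gamma>0$,
$$\operatorname{supp}P\text{ is compact and }\ \mathbb P(|X_1-X_2|\le r)\le Cr^\gamma\ \text{ for all }r>0. \tag{2}$$
Self-similar pairs satisfy (2). Indeed, a ball of radius $c(\min_l\lambda_l)^t$ meets at most one level-$t$ piece, and its $\mu$-mass is therefore at most $(\max_l w_l)^t$.

## 4. Kernel Estimation Without Densities

**Theorem 1 (Consistency is flatness).** *Let $P$ be nonatomic, $d>0$ and $0<|\beta|<k$. The following are equivalent.*

1. *$d$ is an integer and $P$ is $d$-flat.*
2. *The estimator (1) is consistent after clipping for every $Q$.*
3. *For $Q=P$, every $M$ and every proportional sequence, $\limsup\mathbb E\widehat A^M\le1$.*

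Flatness remains necessary without clipping. For Rényi orders in $(0,1)$ it is also necessary when the sample sizes are equal.

**Corollary 2 (The unclipped estimator).** *In the same setting, $P$ is $d$-flat if either of the following holds.*

*(a) For $Q=P$, $\widehat A\to1$ in probability along every proportional sequence.*

*(b) $0<\beta<1$, and with $m=n$, $\widehat A\to A_\beta$ in probability whenever $Q=gP$ with $g$ smooth and bounded away from $0$ and $\infty$.*

*Conversely, suppose $P$ is $d$-flat and $C^{-1}r^d\le P(\mathcal B(x,r))\le Cr^d$ for $x\in\operatorname{supp}P$ and $0<r\le\operatorname{diam}\operatorname{supp}P$. Then $\widehat A\to A_\beta$ in $L_1$ along proportional sequences, whenever $Q=gP$ with $g$ bounded away from $0$ and $\infty$.*

The necessity argument has a form that is uniform in $P$ and uses one sample size. Take two samples of size $n$ from $P$ and set
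$$T_n^M=\frac4{\pi n}\sum_{i=1}^n\min\Big\{\big(\rho_1(i)/\nu_2(i)\big)^{d/2},M\Big\}.$$

**Theorem 3 (A test of flatness).** *For every $D$, $d>0$ and $\varepsilon\in(0,1)$ there are $M,\delta,C>0$ such that the test accepting when $T_n^M\le1+\delta$ has these properties.*

1. *Each $d$-flat $P$ is accepted with probability tending to one.*
2. *For $n\ge3$, every nonatomic $P$ with $P\{x:\operatorname{dist}(P_{x,1/n},\mathcal F_d)>\varepsilon\}>\varepsilon$ is accepted with probability at most $C(\log n)^2/n$.*

### 4.1. Divergences That Survive on Fractals

In this subsection $m=n$ and $Q=gP$, where $g$ takes values in an interval $\mathcal I=[g_-,g_+]$ with $0<g_-<1<g_+<\infty$.

A **rule** is a function $F(\rho_1,\dots,\rho_k,\nu_1,\dots,\nu_k)$ that is invariant under a common rescaling of its arguments and Lipschitz in their logarithms. It may depend on $d$. It defines the estimator
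$$\widehat\Psi_n=\frac1n\sum_{i=1}^nF\big(\rho_1(i),\dots,\rho_k(i),\nu_1(i),\dots,\nu_k(i)\big).$$
The usual KL estimator has this form. So does $\widehat A^M$, apart from the factor $(n-1)/n$. Define the $(2k+1)$-dimensional space
$$\mathcal V_k=\operatorname{span}\big\{\log g,\ \log(1+g),\ (1+g)^{-l}\ (0\le l\le2k-2)\big\}.$$

**Theorem 4 (Consistency on fractals).** *For each $d>0$ and $\psi\in\mathcal V_k$ there is a rule with the following properties, in every ambient dimension.*

*(a) For every self-similar pair of dimension $d$, $\widehat\Psi_n\to\int\psi(g)\,dP$ in $L_2$.*

*(b) Suppose only that $P$ satisfies (2), that $\log P(\mathcal B(x,r))/\log r\to d$ as $r\to0$ for $P$-almost every $x$, and that $g$ is measurable with values in $\mathcal I$. Then*
$$\frac1{\log N}\sum_{n=k+1}^N\frac{\widehat\Psi_n}n\to\int\psi(g)\,dP\qquad\text{almost surely}.$$

Three cases of the construction are:

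| Rule $F$ | $\psi(g)$ | Use |
|---|---|---|
| $d\log(\nu_k/\rho_k)$ | $-\log g$ | KL divergence |
| $d\log^+(\rho_1/\nu_1)$ | $\log(1+g)$ | Jensen–Shannon divergence |
| $d\log(\rho_2/\rho_1)$, for $k\ge2$ | $1$ | estimating $d$ |

No other rule does better in the worst case. For continuous $\Delta$ on $\mathcal I$, let $\|\Delta\|$ be the supremum of $|\mathbb E\Delta(Z)|$ over random variables $Z\in\mathcal I$ with mean one.

**Theorem 5 (Exact worst-case error).** *Let $d>0$ and let $\varphi$ be continuous on $\mathcal I$. Then*
$$\min_{F}\ \sup_{(P,Q)}\ \limsup_{n\to\infty}\ \mathbb E\Big|\widehat\Psi_n-\int\varphi(g)\,dP\Big|=\min_{\psi\in\mathcal V_k}\|\varphi-\psi\| .$$
*The minimum on the left is over rules. The supremum is over self-similar pairs of dimension $d$ with $g\in\mathcal I$, in all ambient dimensions.*

*The value is zero exactly when $\varphi\in\mathcal V_k+\mathbb R\,(g-1)$ on $\mathcal I$. It is positive for $\varphi(g)=g^\beta$ whenever $\beta\notin\{0,1\}$.*

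## 5. Examples

**Densities on manifolds.** Any density on a $d$-dimensional $C^1$ submanifold gives a $d$-flat distribution. The magnified views converge to the tangent plane at each Lebesgue point where the density is positive.

**Cantor sets.** No distribution with the support of a separated self-similar measure is $d$-flat, for any $d$. For each $x$ and small $r$, some piece containing $x$ has diameter at most $r$ and lies at distance at least $cr$ from the rest of the support. A nearly flat view at scale $r$ would give a chain of support points, with steps shorter than $cr$, from $x$ to a point at distance $2r$. This is impossible.

For example, give the two halves of the middle-thirds Cantor set weights $1/3$ and $2/3$. This measure is nonlattice and has dimension $1-\frac{2\log2}{3\log3}\approx0.579$. With this $d$, the KL estimator is consistent for all positive continuous densities on it. No choice of $d$, $k$ and $0<|\beta|<k$ makes (1) consistent along all proportional sequences, even when $Q=P$.

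**A positive semi-definite kernel on fractals.** The Jensen–Shannon divergence is
$$\mathrm{JS}=\log2-\tfrac12\int\log(1+g)\,dP-\tfrac12\int\log(1+1/g)\,dQ ,$$
and $\exp(-\mathrm{JS}/2\sigma^2)$ is a positive semi-definite kernel (see [23]). On self-similar pairs, the second rule in the table, applied in both directions, estimates it consistently. By the third row, $d$ may be replaced by the reciprocal of the average of $\log(\rho_2/\rho_1)$. The dimension therefore need not be known.

## 6. Discussion and Conclusion

The Rényi estimator avoids estimating densities, but its consistency requires a local form of the manifold hypothesis. It exponentiates the logarithms of distance ratios, so fluctuations of the local scaling law become a bias. The KL and Jensen–Shannon rules are piecewise linear in these logarithms, and the fluctuations average out. Orders near $1$ performed best in the experiments of [18]. Our results suggest one possible reason, but do not establish it for those data.

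We give no convergence rates, and the constants in Theorem 3 come from compactness and are not explicit. Theorem 5 lets the ambient dimension vary and does not cover discontinuous rules such as rank statistics. We do not know its analogue in a fixed ambient dimension.

## A. Supplementary Material

### A.1. Tools

We write $\xi_a,\xi'_b$ for independent gamma variables with shapes $a,b$ and scale one. Constants $c,C$ may change from line to line. By definition,
$$r_x(u)\le r\iff u\le P(\mathcal B(x,r)). \tag{3}$$
Hence, given $X_1=x$, the distance $\rho_k(1)$ has the law of $r_x(U)$, where $U$ is the $k$th smallest of $n-1$ uniform variables. This holds even when distances can tie. By Scheffé's lemma, $nU\to\xi_k$ in total variation.

We use two theorems of Besicovitch [13, Ch. 2]. The differentiation theorem gives
$$Q(\mathcal B(x,r))/P(\mathcal B(x,r))\to g(x)\quad\text{as }r\to0,\text{ for $P$-almost every }x. \tag{4}$$
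The covering theorem gives, for a Borel set $E$ and $t>0$,
$$P\{x:\ P(E\cap\mathcal B(x,r))>tP(\mathcal B(x,r))\text{ for some }r\}\le C_DP(E)/t, \tag{5}$$
$$P\{x\in E:\ P(E\cap\mathcal B(x,r))<tP(\mathcal B(x,r))\text{ for some }r\}\le C_Dt. \tag{6}$$
For either bound, first restrict to bounded centers and radii. Cover the set by witnessing balls with overlap at most $C_D$, sum, and then remove the restriction.

A Radon measure $\mu$ is *$d$-uniform* if $0\in\operatorname{supp}\mu$ and $\mu(\mathcal B(y,r))=r^d$ for all $y\in\operatorname{supp}\mu$ and $r>0$. Such measures need not be flat [10].

**Preiss's theorem** ([19, §3]; see also [6]). *Let $d$ be an integer and $\mu$ be $d$-uniform. As $R\to\infty$, the measures $R^{-d}\mu(R\,\cdot)$ converge to a $d$-uniform measure. If this limit is supported in a $d$-dimensional subspace, then $\mu\in\mathcal F_d$.*

**Lemma 6 (Variance).** *In the setting of Section 4.1, a bounded rule has $\operatorname{Var}\widehat\Psi_n\le C\|F\|_\infty^2(\log n)^2/n$, with $C$ depending only on $D,k,\mathcal I$. Under (2), every rule has $\operatorname{Var}\widehat\Psi_n=O((\log n)^4/n)$.*

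*Proof.* We may assume $n$ is large. Put $u=a(\log n)/n$ and $\mathcal B_i=\mathcal B(X_i,r_{X_i}(u))$. This ball has $P$-mass at least $u$, and its interior has mass at most $u$. For a large constant $a$, Chernoff's bound gives an event of probability $1-O(n^{-4})$ on which:

- each $\mathcal B_i$ contains at least $k+1$ other points of each sample;
- each interior contains at most $2a\log n$ of the $X$'s.

On this event, any point $z$ lies in $O(\log n)$ interiors. To see this, cover $\mathbb R^D$ by finitely many cones at $z$ of angular diameter at most $\pi/3$, as in [22]. Among the centers in one cone whose interiors contain $z$, take the farthest from $z$. Its interior contains all the others.

Now replace one sample point $z$ by an independent copy $z'$. Apart from the summand centered at $z$, a summand can change only if its interior contains $z$ or $z'$. Thus $O(\log n)$ summands change, and the Efron–Stein inequality proves the first claim.

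For the second, rescale the support to diameter one. All summands, before and after replacement, are bounded by $C\Lambda$. Here $\Lambda=1+\log(1/\delta_n)$ and $\delta_n$ is the smallest distance among the $2n+1$ points. By (2), $\mathbb P(\delta_n\le r)\le Cn^2r^\gamma$, so $\mathbb E\Lambda^4=O((\log n)^4)$. Apply Efron–Stein again, using Cauchy–Schwarz on the exceptional event. ∎

### A.2. From Consistency to Scaling

To cover Theorem 3 as well, we allow $\nu_{k'}$ in place of $\nu_k$ in (1). In that case $-k<\beta<k'$, $\beta\ne0$, and
$$B=\frac{\Gamma(k)\Gamma(k')}{\Gamma(k+\beta)\Gamma(k'-\beta)}.$$
Let $P_j$ be nonatomic distributions on $\mathbb R^D$ and let $u_j\to0$. With $x\sim P_j$ and radii computed under $P_j$, put
$$W_j(v,v')=\left(\frac{r_x(vu_j)^d/v}{r_x(v'u_j)^d/v'}\right)^{\beta}.$$
We set $r_x(u)=1$ for $u\ge1$, which matters only on events of vanishing probability. Random arguments of $W_j$ are independent of $x$.

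**Lemma 7 (Removing the gamma factor).** *Take both samples from $P_j$, with sizes satisfying $n_ju_j\to a>0$ and $m_ju_j\to b>0$. If $\limsup_j\mathbb E\widehat A^M\le1$ for every $M$, then*
$$\limsup_j\mathbb E\min\{W_j(\xi_{k+\beta}/a,\ \xi'_{k'-\beta}/b),3\}\le1 .$$

*Proof.* By the representation following (3),
$$\mathbb E\widehat A^{3M}=B\,\mathbb E\min\big\{(\xi_k/\xi'_{k'})^\beta\,W_j(\xi_k/a,\xi'_{k'}/b),\,3M\big\}+o(1).$$
Use $\min(st,3M)\ge\min(s,M)\min(t,3)$. Removing the cutoff $M$ from the first factor changes the expectation by at most $3B\,\mathbb E((\xi_k/\xi'_{k'})^\beta-M)^+$. This tends to zero as $M\to\infty$, uniformly in $j$. Finally, weighting the law of $(\xi_k,\xi'_{k'})$ by $B(\xi_k/\xi'_{k'})^\beta$ gives the law of $(\xi_{k+\beta},\xi'_{k'-\beta})$. ∎

Write $\mu_{j,x}=(P_j)_{x,u_j}$.

**Lemma 8 (Symmetry).** *Let $V,V'$ be i.i.d. gamma variables. If $\limsup_j\mathbb E\min\{W_j(V,V'),3\}\le1$, then*
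$$\mu_{j,x}(\mathcal B(0,\lambda))\to\lambda^d\quad\text{in $P_j$-probability, for every }\lambda>0. \tag{7}$$

*Proof.* Exchanging $V$ and $V'$ shows that $W=W_j(V,V')$ and $1/W$ have the same law. Also,
$$\min(W,3)+\min(1/W,3)\ge2+\min(W+1/W-2,\,1).$$
Since $W+1/W\ge2$, the hypothesis forces $W\to1$ in probability.

Fix $v,\epsilon>0$. The event $\{v\le V\le(1+\epsilon)v,\ (1+\epsilon)^{-1}\le V'\le1\}$ has fixed positive probability and is independent of $x$. On it, for large $j$, monotonicity gives
$$r_x(vu_j)^d/r_x(u_j)^d\le(1+\epsilon)^2\,v\,W^{1/\beta}.$$
Using intervals on the other sides of $v$ and $1$ gives the matching lower bound. So $r_x(vu_j)/r_x(u_j)\to v^{1/d}$ in probability, and (3) gives (7). ∎

### A.3. From Scaling to Flatness

**Proposition 9.** *If (7) holds, then $d\in\{1,\dots,D\}$ and $\operatorname{dist}(\mu_{j,x},\mathcal F_d)\to0$ in $P_j$-probability.*

*Proof.* **Step 1: typical points.** By monotonicity in $\lambda$ and a diagonal argument, there are $\epsilon_j\to0$ such that
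$$G_j=\{x\in\operatorname{supp}P_j:\ |\mu_{j,x}(\mathcal B(0,\lambda))-\lambda^d|\le\epsilon_j\ \text{ for all }\lambda\le1/\epsilon_j\}$$
has mass at least $1-\epsilon_j^2$. Let $\mathcal U_1,\mathcal U_2,\dots$ be a countable base of the vague topology, and put $E_{j,i}=\{x\in G_j:\mu_{j,x}\in\mathcal U_i\}$.

Fix a small $\tau>0$. Call $x\in G_j$ *typical* if every ball $\mathcal B$ centered at $x$ satisfies
$$P_j(\mathcal B\setminus G_j)\le\epsilon_jP_j(\mathcal B),\qquad P_j(\mathcal B\cap E_{j,i})\ge\tau2^{-i}P_j(\mathcal B)\ \text{ whenever }x\in E_{j,i}. \tag{8}$$
By (5) and (6), the other points have mass at most $C(\epsilon_j+\tau)$.

For typical $x_j$, the measures $\mu_j=\mu_{j,x_j}$ are vaguely relatively compact. It suffices to show that every subsequential limit $\mu$ lies in $\mathcal F_d$, because $\tau$ is arbitrary. Fix such a limit. It satisfies $\mu(\mathcal B(0,\lambda))=\lambda^d$ for all $\lambda$.

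**Step 2: the limit is uniform.** Let $\Phi_j(z)=(z-x_j)/r_{x_j}(u_j)$. Suppose $z_j\in G_j$ and $y_j=\Phi_j(z_j)\to y$. With $c_j=r_{z_j}(u_j)/r_{x_j}(u_j)$, we have
$$\mu_{j,z_j}=\mu_j(y_j+c_j\,\cdot),\qquad \mu_j(\mathcal B(y_j,c_j\lambda))\to\lambda^d .$$
Let $c\in[0,\infty]$ be a limit point of $c_j$. If $c=0$, then $\mu(\mathcal B(y,1))=\infty$. If $c=\infty$, then $\mu(\mathbb R^D)\le1$. Both are impossible, so $\mu(\mathcal B(y,c\lambda))=\lambda^d$ for all $\lambda$. Comparison with large balls about $0$ gives $c=1$. Therefore
$$\mu(\mathcal B(y,\lambda))=\lambda^d,\qquad \mu_{j,z_j}\to\mu(y+\cdot). \tag{9}$$
By the first part of (8), the complement of $\Phi_j(G_j)$ has vanishing $\mu_j$-mass on bounded sets. Every $y\in\operatorname{supp}\mu$ is therefore a limit of this kind, and $\mu$ is $d$-uniform.

**Step 3: the view from the origin recurs.** We claim that for every neighborhood $\mathcal U$ of $\mu$ there are $S\subset\operatorname{supp}\mu$ and $c>0$ with
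$$\mu(y+\cdot)\in\mathcal U\ \ (y\in S),\qquad \mu(S\cap\mathcal B(0,R))\ge cR^d\ \ (R>0). \tag{10}$$
Choose $i$ with $\mu\in\mathcal U_i\subset\overline{\mathcal U_i}\subset\mathcal U$. Then $x_j\in E_{j,i}$ for large $j$. Let $\mu'\le\mu$ be a subsequential limit of the restrictions of $\mu_j$ to $\Phi_j(E_{j,i})$, and let $S=\operatorname{supp}\mu'$.

The second part of (8) gives $\mu'(\mathcal B(0,R))\ge\tau2^{-i}R^d$. Each $y\in S$ is a limit of points $\Phi_j(z_j)$ with $z_j\in E_{j,i}$. Hence (9) gives $\mu(y+\cdot)\in\overline{\mathcal U_i}$, proving (10).

**Step 4: the support lies in a quadric.** From now on work in the linear span of $\operatorname{supp}\mu$, and choose a basis $z_1,\dots,z_s$ of it from the support. For $t>0$, let $\pi_t$ be the probability measure proportional to $e^{-t|z|^2}\mu(dz)$. Under $\pi_t$, the variable $t|z|^2$ has the law of $\xi_{d/2}$.

By uniformity, $\int e^{-t|z-y|^2}d\mu(z)$ is the same for all $y\in\operatorname{supp}\mu$. For these $y$,
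$$\int e^{2t\langle y,z\rangle}\,d\pi_t(z)=e^{t|y|^2}.$$
Put $b_t=\int z\,d\pi_t$ and $\Sigma_t=2t\int zz^\top d\pi_t$, so that $\Sigma_t\succeq0$ and $\operatorname{tr}\Sigma_t=d$. For fixed $y$, expand the integrand to second order as $t\to0$. The remainder integrates to $O(t^{3/2})$, because $\sqrt t|z|$ has a fixed law with Gaussian tails. Dividing by $t$,
$$2\langle b_t,y\rangle+\langle y,\Sigma_ty\rangle=|y|^2+O(\sqrt t).$$
Taking $y=z_1,\dots,z_s$ shows that $b_t$ is bounded. Along a subsequence we obtain $b$ and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=d$ and
$$2\langle b,y\rangle=\langle y,(I-\Sigma)y\rangle\qquad(y\in\operatorname{supp}\mu). \tag{11}$$

**Step 5: recurrence makes $\Sigma$ a projection.** Choose small open balls about the $z_l$, so that one point from each always forms a basis, with uniformly bounded inverse matrix. Let $\mathcal U$ be the open set of measures charging all these balls, and take $S$ from (10).

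For $y\in S$ there is such a basis $z_1',\dots,z_s'$ with every $y+z_l'\in\operatorname{supp}\mu$. Subtracting (11) at $y$ from (11) at $y+z_l'$ gives
$$2\langle z_l',(I-\Sigma)y\rangle=2\langle b,z_l'\rangle-\langle z_l',(I-\Sigma)z_l'\rangle .$$
The right side is bounded, so $(I-\Sigma)y$ is bounded on $S$. Thus $S$ lies within a bounded distance of $H=\ker(I-\Sigma)$.

For large $R$, the set $S\cap\mathcal B(0,R)$ is therefore covered by $O(R^{\dim H})$ unit balls centered in $S$, each of mass one. By (10), $\dim H\ge d$. On the other hand, $\Sigma\succeq0$ has trace $d$ and has the eigenvalue $1$ with multiplicity $\dim H$. Hence $d=\dim H$ is an integer, and $\Sigma$ is the orthogonal projection onto $H$.

Equation (11) now gives $\operatorname{dist}(y,H)^2\le2|b||y|$ on the support. So the limit of $R^{-d}\mu(R\,\cdot)$ is supported in $H$. Preiss's theorem gives $\mu\in\mathcal F_d$. ∎

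### A.4. Proofs of Theorem 1, Corollary 2 and Theorem 3

**Theorem 1, 1 ⇒ 2.** Let $m/n\to c$ and write $r(x)=r_x(1/n)$. By flatness and (4), every subsequence has a further subsequence along which, for almost every $x$ and all $\lambda>0$,
$$nP(\mathcal B(x,\lambda r(x)))\to\lambda^d,\qquad mQ(\mathcal B(x,\lambda r(x)))\to c\,g(x)\lambda^d .$$
Condition on $X_1=x$ and $X_2=x'\ne x$. Balls of these sizes about $x$ and about $x'$ are eventually disjoint. The counts from the two samples at the two centers therefore converge to independent Poisson variables. It follows that
$$\big(\rho_k^d(1),\nu_{k'}^d(1)\big)/r(x)^d\ \Rightarrow\ \big(\xi_k,\ \xi'_{k'}/(c\,g(x))\big),$$
jointly with an independent limit at $x'$. The second coordinate is $\infty$ when $g(x)=0$.

Thus $(R_1,R_2)$ converges in law to two independent copies of $g(X_1)\xi_k/\xi'_{k'}$. The function $\min(t^\beta,M)$ is bounded and continuous on $[0,\infty)$. Computing the first two moments gives
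$$\widehat A^M\to B\,\mathbb E\min\{(g(X_1)\xi_k/\xi'_{k'})^\beta,M\}\quad\text{in }L_2. \tag{12}$$
The limit does not depend on the subsequence. It increases to $A_\beta$ as $M\to\infty$.

**2 ⇒ 3.** For $Q=P$, the limits of the bounded variables $\widehat A^M$ increase to $1$.

**3 ⇒ 1.** Take $P_j=P$ and any $u_j\to0$. Lemma 7, with $k'=k$, applies for all $a,b>0$. We average its conclusion over a random choice of $(a,b)$.

If $\beta>0$, take $b=1$ and $1/a\sim\operatorname{Beta}(k-\beta,2\beta)$. If $\beta<0$, take $a=1$ and $1/b\sim\operatorname{Beta}(k-|\beta|,2|\beta|)$. By the beta–gamma identity, in both cases
$$V=\xi_{k+\beta}/a\quad\text{and}\quad V'=\xi'_{k-\beta}/b$$
are i.i.d. gamma variables of shape $k-|\beta|$. The reverse Fatou lemma gives the hypothesis of Lemma 8, and Proposition 9 gives flatness. For $\beta>0$, this argument used only limits $m/n\to c\le1$. ∎

**Corollary 2.** Since $\widehat A^M\le\min(\widehat A,BM)$, consistency of $\widehat A$ implies $\limsup\mathbb E\widehat A^M\le A_\beta$. This proves case (a).

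For (b), fix $c\in(0,1]$ and $\epsilon>0$. Choose a ball $\mathcal B_0$ centered in the support with $P(\mathcal B_0)\le\epsilon$. Let $g$ be $c$ plus a nonnegative smooth bump in $\mathcal B_0$, normalized so that $\int g\,dP=1$. Hölder's inequality gives $A_\beta\le c^\beta+\epsilon^{1-\beta}$.

For support points $x\notin\mathcal B_0$ and small $u$, the radius of $Q$-mass $u$ is $r_x(u/c)$. Given $X_1=x$, the variable $\nu_k(1)$ for $n$ points of $Q$ is therefore within $o(1)$ in total variation of the same variable for $m\sim cn$ points of $P$. For the pair $(P,P)$ with $m/n\to c$, we get
$$\limsup\mathbb E\widehat A^M\le1+c^{-\beta}\epsilon^{1-\beta}+BM\epsilon .$$
Let $\epsilon\to0$ and apply the proof of 3 ⇒ 1.

For the converse, the $d$th powers of the radii of mass $u$ are comparable to $u$, under both $P$ and $Q$. Hence $R_1^\beta\le C(nU/(mU'))^\beta$ for the corresponding independent uniform order statistics $U,U'$. These bounds have bounded $p$th moments when $1<p<k/|\beta|$. Uniform integrability removes the clipping in (12). ∎

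**Theorem 3.** Take $k=1$, $k'=2$ and $\beta=1/2$, so $B=4/\pi$. Then $T_n^M$ and $\widehat A^M$ differ by $O(M/n)$. For flat $P$, (12) shows that $T_n^M$ converges to a constant at most $1$. This proves part 1 for all $M,\delta$.

We claim that for some $M,\delta,n_0$, every pair $(P,n)$ as in part 2 with $n\ge n_0$ has $\mathbb ET_n^M>1+2\delta$. Otherwise there are such pairs $(P_j,n_j)$ with $n_j\ge j$ and $\mathbb ET_{n_j}^j\le1+1/j$.

Apply Lemma 7 with $u_j=1/n_j$ and $a=b=1$. Both gamma shapes equal $3/2$, so Lemma 8 applies directly. Proposition 9 then contradicts the choice of $P_j$, proving the claim. Part 2 follows from Lemma 6 and Chebyshev's inequality, after enlarging $C$ to cover $n<n_0$. ∎

### A.5. Proof of Theorem 4

**The rules.** Let $0\le i,j\le k$, with $(i,j)\ne(0,0),(k,k)$. With the conventions $\rho_0=\nu_0=0$ and $\rho_{k+1}=\nu_{k+1}=\infty$, define the rule
$$L_{ij}=d\log^+\frac{\min(\rho_{i+1},\nu_{j+1})}{\max(\rho_i,\nu_j)}.$$
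It is $d$ times the $dr/r$-measure of the radii at which the two neighbor counts, each capped at $k$, equal $(i,j)$. Put
$$h(v,w)=\mathbb P(\mathrm{Poi}(v)\wedge k=i)\,\mathbb P(\mathrm{Poi}(w)\wedge k=j),\qquad \psi_{ij}(g)=\int_0^\infty h(v,gv)\frac{dv}v .$$
For $i,j<k$, direct integration gives
$$\psi_{ij}(g)=\frac{(i+j-1)!}{i!\,j!}\,\frac{g^j}{(1+g)^{i+j}} .$$
Together with $1$, these span the polynomials of degree at most $2k-2$ in $1/(1+g)$. The remaining $\psi_{ij}$ are determined by
$$\sum_{j\ge1}\psi_{0j}=\log(1+g),\qquad \sum_{i\ge1}\psi_{i0}=\log(1+1/g),$$
$$\sum_j\psi_{lj}=\sum_i\psi_{il}=1/l\qquad(1\le l<k).$$
So $1$ and the $\psi_{ij}$ span exactly $\mathcal V_k$. It suffices to prove the theorem for $F=L_{ij}$ and $\psi=\psi_{ij}$.

The three rules in the table are $\sum_{j<k}L_{kj}-\sum_{i<k}L_{ik}$, $\sum_{j\ge1}L_{0j}$ and $\sum_jL_{1j}$. The first corresponds to $-\log g$ by Frullani's integral.

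**Reduction to means.** By Lemma 6 the variance tends to zero, and $\sum_n n^{-1}|\widehat\Psi_n-\mathbb E\widehat\Psi_n|$ has finite expectation. In both parts we may therefore replace $\widehat\Psi_n$ by its mean.

Rescale the support to diameter one, and write $p_r=P(\mathcal B(x,r))$ and $q_r=Q(\mathcal B(x,r))$. By Fubini's theorem,
$$\mathbb E\widehat\Psi_n=d\int\!\!\int_0^1h_n(p_r,q_r)\,\frac{dr}r\,dP(x), \tag{13}$$
where $h_n(p,q)=\mathbb P(\mathrm{Bin}(n-1,p)\wedge k=i)\,\mathbb P(\mathrm{Bin}(n,q)\wedge k=j)$.

Let $\omega_0(v)=\min(v,1/v)$. The event in $h_n$ requires some count to be positive and some count to be below $k$. For $q/p\in\mathcal I$, this observation and Poisson approximation give
$$h_n(p,q)+h(np,nq)\le C\omega_0(np),\qquad |h_n(p,q)-h(np,nq)|\le Cp. \tag{14}$$

**Part (a).** Let $\mu$ be the self-similar measure and $m_r(x)=\mu(\mathcal B(x,r))$. Let $\omega$ be continuous with $|\omega|\le C\omega_0$. Choose $r_0>0$ smaller than all gaps between first-level pieces, and put
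$$\Theta(t)=\int\!\!\int_0^{r_0}\omega(e^tm_r(x))\,\frac{dr}r\,d\mu(x).$$
For $y\in\operatorname{supp}\mu$ and $r\le r_0$ we have $m_r(S_ly)=w_l\,m_{r/\lambda_l}(y)$. Hence
$$\Theta(t)=\sum_lw_l\Theta(t+\log w_l)+z(t),\qquad z(t)=\sum_lw_l\int\!\!\int_{r_0}^{r_0/\lambda_l}\omega(e^tw_lm_r)\,\frac{dr}r\,d\mu .$$
Since $m_{r_0}$ is bounded below on the support, $z$ is continuous and $O(e^{-|t|})$. It is therefore directly Riemann integrable, and
$$\int z(t)\,dt=\Big(\sum_lw_l\log\frac1{\lambda_l}\Big)\int_0^\infty\omega(v)\,\frac{dv}v .$$

Condition (2) gives $|\Theta(t)|\le Ce^t$. After $s$ iterations of the renewal equation, the remainder is thus at most $Ce^t(\sum_lw_l^2)^s$, which tends to zero. So $\Theta$ is the convolution of $z$ with the renewal measure of a nonlattice step distribution with mean $\sum_lw_l\log(1/w_l)$. By the key renewal theorem [9, Ch. XI], $\Theta(t)$ converges to $\int z$ divided by this mean. That is,
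$$d\,\Theta(t)\to\int_0^\infty\omega(v)\,\frac{dv}v\qquad(t\to\infty).$$

Every piece $E$, at any level, is a scaled copy of the whole. Radii bounded away from zero contribute $O(1/n)$ below. Consequently
$$d\int_E\int_0^1\omega(nm_r)\,\frac{dr}r\,d\mu\to\mu(E)\int_0^\infty\omega(v)\,\frac{dv}v. \tag{15}$$

By (14), (2) and dominated convergence, we may replace $h_n(p_r,q_r)$ by $h(np_r,nq_r)$ in (13). Partition the support into finitely many pieces, on each of which $dP/d\mu$ and $dQ/d\mu$ are within $\epsilon$ of constants $a$ and $b$. For small $r$, the same bounds hold for $p_r/m_r$ and $q_r/m_r$.

The derivatives of $h(av,bv)$ in $a$ and $b$ are $O(\omega_0(v))$, uniformly for $a,b$ in compact subsets of $(0,\infty)$. Apply (15) on each piece to $\omega(v)=h(av,bv)$, and to $\omega_0$ for the error. Since $\int h(av,bv)\,dv/v=\psi_{ij}(b/a)$, every limit point of (13) is within $O(\epsilon)$ of $\int\psi_{ij}(g)\,dP$. Let $\epsilon\to0$.

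**Part (b).** Put $s_N(p,q)=\sum_{n=k+1}^Nh_n(p,q)/n$. By (14),
$$s_N(p,q)\le C\min(1,Np).$$
If $p\to0$, $Np\to\infty$ and $q/p\to g$, then $s_N(p,q)\to\psi_{ij}(g)$. Indeed, it is a Riemann sum of mesh $p$ in the variable $v=np$, and (14) supplies the dominating function $C\min(1,v^{-2})$.

Substituting $r=N^{-\theta}$ in (13) gives
$$\frac1{\log N}\sum_{n=k+1}^N\frac{\mathbb E\widehat\Psi_n}n=d\int\!\!\int_0^\infty s_N(p_{N^{-\theta}},q_{N^{-\theta}})\,d\theta\,dP(x).$$
For almost every $x$ we have $p_{N^{-\theta}}=N^{-\theta d+o(1)}$, and (4) holds. The integrand therefore tends to $\psi_{ij}(g(x))$ for $0<\theta<1/d$, and to zero for $\theta>1/d$. It is bounded, and by (2) its $P$-integral is at most $CN^{1-\gamma\theta}$, which controls large $\theta$. Dominated convergence finishes the proof. ∎

### A.6. Proof of Theorem 5

The minimum on the right exists because $\mathcal V_k$ has finite dimension. Theorem 4(a) gives a rule whose error is at most this minimum. For the reverse inequality, fix a rule $F$ and call its worst-case asymptotic error $e$.

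**A family of fractals.** For each large $K$, choose nonlattice weights $w_1,\dots,w_K\in[1/(2K),2/K]$ summing to one. Put
$$J=d^{-1}\sum_lw_l\log(1/w_l)=d^{-1}\log K+O(1),\qquad \lambda=e^{-J}.$$
Let $v_1,\dots,v_K$ be the vertices of a regular simplex with unit edges. Let $P_K$ be the self-similar measure with these weights and the maps $S_l(x)=\lambda x+(1-\lambda)v_l$. It is separated and has dimension $d$. If the addresses of two points share exactly their first $t$ symbols, their distance lies in $[(1-2\lambda)\lambda^t,\lambda^t]$.

**On $P_K$, the rule is nearly a combination of the $L_{ij}$.** Let $z^{ij}$ be the argument in which $\rho_1,\dots,\rho_i,\nu_1,\dots,\nu_j$ equal $\lambda$ and all other entries equal $1$. At this argument, $L_{ij}=dJ$ and all other $L_{i'j'}$ vanish. Define
$$F_K=F(\mathbf 1)+\sum_{i,j}\frac{F(z^{ij})-F(\mathbf 1)}{dJ}\,L_{ij}.$$
The coefficients are bounded independently of $K$, because $F$ is log-Lipschitz. So $F-F_K$ has a bounded log-Lipschitz constant. By scale invariance, it vanishes whenever all its arguments lie in a set $\{\lambda^t,\lambda^{t+1}\}$.

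Take $P=P_K$ and any $Q=gP$ with $g\in\mathcal I$, and condition on $X_1=x$. Round the $2k$ distances up to powers of $\lambda$. This changes $F-F_K$ by $O(\lambda)$.

Call level $t$ *mixed* if the level-$t$ piece containing $x$ holds some but not all of the $2k$ neighbors. The mixed levels are consecutive. Their number $s$ is the difference between the largest and smallest rounded exponents. Hence
$$|F-F_K|\le C\lambda+CJ(s-1)^+ .$$

Let $p(t)$ be the mass of the level-$t$ piece containing $x$. If levels $t$ and $t+1$ are both mixed, the first piece has fewer than $k$ other points of one sample, and the second has at least one other point. This has probability at most
$$C\min\Big\{\frac1{np(t)},\ \frac{np(t)}K\Big\}.$$
The masses decrease at least geometrically, so summing over $t$ gives $\mathbb E(s-1)^+\le CK^{-1/2}$. Uniformly in $n$ and $g$,
$$\mathbb E|F-F_K|\le C(\lambda+JK^{-1/2})\to0\qquad(K\to\infty). \tag{16}$$

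**Passing to the limit.** By Section A.5, $F_K$ consistently estimates the functional of some $\psi_K\in\mathcal V_k$. These functions have bounded coefficients, so a subsequence converges uniformly on $\mathcal I$ to some $\psi\in\mathcal V_k$. This choice does not depend on $g$.

Let $Z\in\mathcal I$ have mean one. Split $(0,1)$ into intervals of lengths $w_l$. On the $l$th first-level piece, let $g_K$ equal the average of the quantile function of $Z$ over the $l$th interval. Then $(P_K,g_KP_K)$ is an admissible pair, and the law of $g_K$ under $P_K$ converges to that of $Z$. By (16),
$$\Big|\int(\varphi-\psi_K)(g_K)\,dP_K\Big|\le e+o(1).$$
Thus $|\mathbb E(\varphi-\psi)(Z)|\le e$ for every such $Z$, so $\|\varphi-\psi\|\le e$.

**When the value is zero.** Clearly $\|g-1\|=0$. Conversely, suppose $\|\Delta\|=0$. Two-point laws on $g_1<1<g_2$ give
$$\frac{\Delta(g_1)}{g_1-1}=\frac{\Delta(g_2)}{g_2-1},$$
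so $\Delta$ is a multiple of $g-1$.

Finally, suppose $g^\beta=\psi(g)+c(g-1)$ on $\mathcal I$ with $\psi\in\mathcal V_k$. By analyticity the identity holds on $(0,\infty)$. But $|\psi(g)|\le C(1+|\log g|)$. Letting $g\to0$ excludes $\beta<0$, and letting $g\to\infty$ excludes every positive $\beta\ne1$. ∎
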